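\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\E}{{\mathbb E}\,}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\dd}{{\rm d}}
\newcommand{\e}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pB}{p_{\rm B}}
\newcommand{\pc}{p_{\rm c}}

\title[Gaussian decoupling and weak $L\log L$]{Decoupling inequalities for arbitrary Gaussian vectors and the weak $L\log L$ condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a decoupling inequality, with no multiplicative constant, for arbitrary Gaussian vectors and arbitrary Borel sets, in which each set is measured by the probability of its most likely translate. The logarithm of the best exponent is determined, up to absolute constants, by the eigenvalues of the principal submatrices of the correlation matrix. This characterizes the Gaussian families for which the Khatri--\v Sid\'ak inequality can be reversed with a fixed exponent. A stationary sequence has this property if and only if it has a spectral density in weak $L\log L$. The theorem of Klein, Landau and Shucker gave it for summable correlations.
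\end{abstract}

\maketitle

\section{\bf Introduction-Results.}\label{s1}

Throughout, $g$ is a standard normal variable, and the Gaussian variables $X_j$ are centered and normalized to have variance one. Consider first a stationary Gaussian sequence $\{X_j, j\in\Z\}$ with covariances $\gamma(n)$. Klein, Landau and Shucker \cite{KLS} deduced from the Brascamp--Lieb inequality that if
\begin{equation}\label{sum}
p=\sum_{n\in\Z}|\gamma(n)|<\infty,
\end{equation}
then for every finite set $J$ and all Borel functions $f_j$,
\begin{equation}\label{kls}
\Big|\E\prod_{j\in J}f_j(X_j)\Big|\le\prod_{j\in J}\|f_j(g)\|_p .
\end{equation}
This reverses the Khatri--\v Sid\'ak inequality \cite{Si}: for all $J$ and all $x>0$,
\begin{equation}\label{two}
\P\{|g|\le x\}^{|J|}\ \le\ \P\Big\{\max_{j\in J}|X_j|\le x\Big\}\ \le\ \P\{|g|\le x\}^{|J|/p}.
\end{equation}

Weber \cite{W2} asked what replaces \eqref{kls} once \eqref{sum} or stationarity is dropped, and which features of the covariance matrix $C$ govern the answer. For $n$ variables he obtained \eqref{kls} with $p\ge2\max_i\sum_j|\E X_iX_j|$ and with the additional factor
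$2^{\frac n2(1-\frac1p)}\det(C)^{-\frac1{2p}}$; see also \cite{W3,W4}. That factor is at least $2^{n/4}$, so that \eqref{two} is lost. Chen, Dafnis and Paouris \cite{CDP} proved \eqref{kls} for every Gaussian vector, with $p$ equal to the largest eigenvalue of $C$, and no smaller $p$ is possible. Thus \eqref{kls} stops at bounded spectral densities, and excludes long memory.

In this work we show that the theory extends much further, provided that each factor is maximized over translations, and we find exactly how far. For a Borel function $f$ and a Borel set $B\subset\R$, put
$$Q(f)=\sup_{y\in\R}\E|f(g+y)|,\qquad Q(B)=\sup_{y\in\R}\P\{g+y\in B\}.$$
For $B=[-x,x]$ the supremum is attained at $y=0$, so nothing changes in \eqref{two}. The characteristic of the covariance that we need is the following.

\begin{definition}\label{def}
Let $X=\{X_j,j\in\mathcal I\}$ be a finite or infinite Gaussian family. For a finite non-empty $J\subset\mathcal I$, let $\lambda_1(J)\ge\lambda_2(J)\ge\dots$ be the eigenvalues of $C_J=\{\E X_iX_j\}_{i,j\in J}$. The spectral profile $\omega$ of $X$ is given by
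$$\omega_J(t)=\frac1{|J|}\int_0^{t|J|}\lambda_{\lceil s\rceil}(J)\,\dd s,\qquad \omega(t)=\sup_J\omega_J(t),\qquad 0<t\le1 .$$
We put $\omega_0=\lim_{t\downarrow0}\omega(t)$, and for $0\le\delta\le\frac12$,
$$\Lambda(\delta)=\sup\Big\{\omega(t)\log\frac et\ :\ 0<t\le1,\ \ (1-\omega(t))\log\frac et\le\log\frac e\delta\Big\}.$$
In particular $\Lambda(0)=\sup_t\omega(t)\log(e/t)$.
\end{definition}

So $\omega(t)$ is the largest share of the trace that a proportion $t$ of the eigenvalues of some $C_J$ can carry. The function $\Lambda$ is non-increasing, and $1\le\Lambda(\delta)\le1+\log\sup_J\lambda_1(J)$. It may well be bounded when the eigenvalues are not.

Our first result holds for every Gaussian family, degenerate or not.

\begin{theorem}\label{t1}
There is an absolute constant $K$ with the following property. Let $J\subset\mathcal I$ be finite, and let $f_j$, $j\in J$, be complex-valued Borel functions with $|f_j|\le1$. Put $\delta_j=\min(\frac12,1-Q(f_j))$ and $p_j=e^{K\Lambda(\delta_j)}$. Then
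\begin{equation}\label{main}
\Big|\E\prod_{j\in J}f_j(X_j)\Big|\ \le\ \prod_{j\in J}Q(f_j)^{1/p_j},
\end{equation}
where a factor with $p_j=\infty$ is read as $1$.
\end{theorem}

We have made no attempt to obtain a small $K$. Apart from the value of this constant, the exponents are optimal for every family and at every level $\delta$. To state this, let $\pB(\delta)$ be the least $p\in[1,\infty]$ such that
\begin{equation}\label{events}
\P\{X_j\in B_j,\ j\in J\}\le\prod_{j\in J}Q(B_j)^{1/p}
\end{equation}
for all finite $J$ and all Borel sets with $Q(B_j)\le1-\delta$. Let $\pc(\delta)$ be the corresponding exponent for cubes, that is, the least $p\in[1,\infty]$ such that \eqref{two} holds for all finite $J$ and all $x>0$ with $\P\{|g|>x\}\ge\delta$.

\begin{theorem}\label{t2}
There is an absolute constant $c>0$ such that for every Gaussian family and every $0\le\delta\le\frac12$,
\begin{equation}\label{opt}
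c\,e^{\Lambda(\delta)/32}\ \le\ \pc(\delta)\ \le\ \pB(\delta)\ \le\ e^{K\Lambda(\delta)} .
\end{equation}
If $\omega_0=1$, both exponents are infinite for every $\delta$. If $\omega_0<1$, they are finite for $\delta>0$, and
\begin{equation}\label{lim}
\lim_{\delta\downarrow0}\frac{\log\pc(\delta)}{\log(1/\delta)}=\lim_{\delta\downarrow0}\frac{\log\pB(\delta)}{\log(1/\delta)}=\frac{\omega_0}{1-\omega_0}.
\end{equation}
\end{theorem}

The case $\delta=0$ identifies the families that satisfy \eqref{two}. The criterion can also be written with determinants.

\begin{corollary}\label{c1}
For a Gaussian family the following are equivalent.
\begin{enumerate}
\item[(a)] For some $p<\infty$, \eqref{two} holds for all finite $J$ and all $x>0$.
\item[(b)] For some $p<\infty$, $|\E\prod_{j\in J}f_j(X_j)|\le\prod_{j\in J}Q(f_j)^{1/p}$ for all finite $J$ and all Borel functions with $|f_j|\le1$.
\item[(c)] $\omega(t)=\mathcal O\big(1/\log(e/t)\big)$.
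\item[(d)] For some $\Delta<\infty$, all finite $J$ and all $0<s\le1$,
$$\log\det(I+sC_J)\ \ge\ s|J|\Big(1-\frac{\Delta}{\log(e/s)}\Big).$$
\end{enumerate}
\end{corollary}

Thus decoupling for centered cubes already forces decoupling for all Borel sets. For stationary sequences, Szeg\H o's theorem on Toeplitz determinants lets us compute the profile exactly. Let $m$ be the normalized Lebesgue measure on $\T$.

\begin{theorem}\label{t3}
Let $\{X_j,j\in\Z\}$ be stationary, with spectral measure $\mu=f\,\dd m+\mu_s$, where $\mu_s$ is singular. Let $f^*$ be the non-increasing rearrangement of $f$ on $(0,1)$. Then
\begin{equation}\label{prof}
\omega(t)=\mu_s(\T)+\int_0^tf^*(s)\,\dd s .
\end{equation}
Moreover, the following are equivalent.
\begin{enumerate}
\item[(a)] For some $p<\infty$, \eqref{two} holds for $J=\{1,\dots,n\}$, all $n\ge1$ and all $x>0$.
\item[(b)] For some $p<\infty$, \eqref{events} holds for all finite $J\subset\Z$ and all Borel sets $B_j$.
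\item[(c)] $\mu_s=0$, and $f$ is in weak $L\log L$, that is,
\begin{equation}\label{wl}
\int_{\{f>\lambda\}}f\,\dd m=\mathcal O\Big(\frac1{\log\lambda}\Big),\qquad\lambda\to\infty .
\end{equation}
\end{enumerate}
\end{theorem}

Condition \eqref{wl} holds as soon as $f\log^+f$ is integrable. Examples, including non-stationary ones, are collected in Section \ref{s5}.

\begin{remark}\label{r1}
The two ways in which \eqref{main} differs from \eqref{kls} are both needed.

(i) If $Q(B_j)$ is replaced by $\P\{g\in B_j\}$ in \eqref{events}, then necessarily $p\ge\lambda_1(J)$. Indeed, take $B_j=[s\xi_j-1,s\xi_j+1]$, where $\xi$ is a unit eigenvector for $\lambda_1(J)$, and let $s\to\infty$. The two sides are $\exp(-\frac{s^2}{2\lambda_1(J)}+\mathcal O(s))$ and $\exp(-\frac{s^2}{2p}+\mathcal O(s))$.

(ii) If $Q(f_j)^{1/p}$ is replaced by $Q(|f_j|^p)^{1/p}$ in Corollary \ref{c1}(b), then $f_j(x)=e^{-\e x^2/2}$ gives $\det(I+\e C_J)\ge(1+p\e)^{|J|/p}$. Letting $\e\downarrow0$, we get $\tr C_J^2\le p|J|$. In the stationary case this forces $f\in L^2$. For indicator functions the two forms coincide.
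\end{remark}

Let us compare with what was known for cubes when the spectral density is unbounded. Weber \cite{W1} proved that $\P\{\max_{j\le n}|X_j|\le x\}\le\P\{|g|\le x/\sqrt{G(f)}\}^n$, where $G(f)$ is the geometric mean of $f$. Since $G(f)<1$ for every dependent sequence, this gives an exponent that grows like a power of $1/\delta$. Feldheim, Feldheim and Mukherjee \cite[Th.~2]{FFM} showed that, for fixed $x$, the probability decays exponentially in $n$ exactly when $\mu$ is not purely singular. Moderate deviation estimates for stationary fields on the logarithmic scale of \eqref{lim}, which use \eqref{kls} after a splitting of the spectral measure, appear in \cite{FFMu}. A different kind of decoupling for strongly dependent fields, with sprinkling and an additive error, is due to Muirhead \cite{Mu}. We know of no earlier necessary and sufficient condition for \eqref{two}.

The proof of Theorem \ref{t1} follows the heat flow approach to Brascamp--Lieb inequalities \cite{CLL,BCCT,CDP}. We let the exponent change along the flow, as in Guerra's interpolation \cite{Gu}, and we use a resolvent decomposition of the covariance, familiar from stochastic localization and the Polchinski equation \cite{BBD}. The main difficulty is that $\omega$ only controls averages over sets of coordinates, whereas the flow has to be controlled on each coordinate. This is the purpose of the weights in Lemma \ref{l1}. They are in the spirit of Lewis's change of density \cite{Le}, and we build them by repeated doubling, a device known from Clarkson's algorithms \cite{Cl}.

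\section{\bf Proof of Theorem \ref{t1}.}\label{s2}

Each $\omega_J$ is concave and non-decreasing, with $\omega_J(0+)=0$ and $\omega_J(1)=1$. Hence $t\le\omega(t)\le1$, $\omega$ is non-decreasing and $\omega(t)/t$ is non-increasing. In particular $\omega$ is continuous. We use the variable $u=\log(e/t)$ and write
$$h(u)=\omega(e^{1-u}),\quad u\ge1,\qquad L=\log(e/\delta),$$
so that $h$ is non-increasing, $h(1)=1$ and
\begin{equation}\label{Lam}
\Lambda(\delta)=\sup\{uh(u):u\ge1,\ u(1-h(u))\le L\}.
\end{equation}

Let $J=\{1,\dots,n\}$. We may write $X_j=\langle v_j,G\rangle$, where $G$ is a standard Gaussian vector in $\R^d$ and the $v_j$ are unit vectors spanning $\R^d$. For non-empty $J'\subset J$, the operator $\sum_{j\in J'}v_j\otimes v_j$ has the same non-zero eigenvalues as $C_{J'}$. Computing the trace in its eigenbasis gives Ky Fan's formula
\begin{equation}\label{fan}
|J'|\,\omega_{J'}(t)=\max\Big\{\sum_{j\in J'}\langle Av_j,v_j\rangle\ :\ 0\le A\le I,\ \tr A\le t|J'|\Big\}.
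\end{equation}

Given weights $w_1,\dots,w_n>0$, put
$$S=\sum_{j=1}^nw_j\,v_j\otimes v_j,\qquad A(s)=S(S+sI)^{-1}=I-s(S+sI)^{-1},\quad s\ge0 .$$
The operator $S$ is positive definite. In the order of quadratic forms, $A(s)$ decreases with $s$ and increases with each weight. For $\zeta=\sum_j\xi_jv_j$ we have
\begin{equation}\label{bes}
\langle S^{-1}\zeta,\zeta\rangle\le\sum_{j=1}^n\frac{\xi_j^2}{w_j}.
\end{equation}
This follows from the Cauchy--Schwarz inequality, because the left side equals both $\sum_j\xi_j\langle S^{-1}\zeta,v_j\rangle$ and $\sum_jw_j\langle S^{-1}\zeta,v_j\rangle^2$.

\begin{lemma}\label{l1}
The weights can be chosen so that for every $j$ and every $u\ge1$,
$$\langle A(e^{13u}w_j)v_j,v_j\rangle\le h(u).$$
\end{lemma}

\begin{proof}
Start with all weights equal to $1$. As long as there are an index $j$ and an integer $k\ge3$ with
\begin{equation}\label{bad}
\langle A(2e^{4k}w_j)v_j,v_j\rangle>\omega(e^{-k}),
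\end{equation}
choose one such $j$ and double $w_j$. The weights never decrease. So at every stage, each index $j$ with $w_j>1$ satisfies
\begin{equation}\label{inv}
\langle A(e^{4k}w_j)v_j,v_j\rangle>\omega(e^{-k})\quad\text{for some integer }k\ge3,
\end{equation}
namely for the $k$ used when $w_j$ was last doubled.

We claim that no weight ever exceeds $n^2$. Fix a stage, and let $n_l$ be the number of indices of weight $2^l$. Choose $l$ maximizing $n_l2^{l/2}$, and put $N=n_l$. Then $n_{l+i}\le N2^{-i/2}$ for all $i\in\Z$. By \eqref{bes}, $w_j\langle S^{-1}v_j,v_j\rangle\le1$, whence
$$\tr A(s)=\sum_jw_j\langle(S+sI)^{-1}v_j,v_j\rangle\le\sum_j\min(1,w_j/s).$$
For $A_k=A(e^{4k}2^l)$ we obtain, by summing two geometric series,
$$\tr A_k\le N\sum_{i\in\Z}2^{-i/2}\min(1,2^ie^{-4k})\le\frac{2Ne^{-2k}}{1-2^{-1/2}}\le7Ne^{-2k}.$$
Let $J_k=\{j:\langle A_kv_j,v_j\rangle>\omega(e^{-k})\}$. If $|J_k|\ge7Ne^{-k}$, then $\tr A_k\le e^{-k}|J_k|$, which contradicts \eqref{fan} for $J'=J_k$. Therefore
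$$\sum_{k\ge3}|J_k|\le7N\sum_{k\ge3}e^{-k}<N .$$
So some index of weight $2^l$ lies in no $J_k$, $k\ge3$, and \eqref{inv} shows that $l=0$. By the choice of $l$, every weight then satisfies $w_j^{1/2}\le n_0\le n$. This proves the claim.

Consequently the procedure stops, and then \eqref{bad} fails for all $j$ and all $k\ge3$. Given $u\ge1$, take $k=\max(3,\lceil u\rceil-1)$. Then $2e^{4k}\le e^{13u}$ and $\omega(e^{-k})=h(k+1)\le h(u)$, which gives the lemma.
\end{proof}

We now reduce the problem to one dimension. Let $P_rf(y)=\E f(y+\sqrt r\,g)$ be the heat semigroup, and define the non-increasing function
\begin{equation}\label{kap}
\kappa(r)=\sup_{u\ge1}e^{-13u}\big(1-h(u)-r\big)_+\in[0,1],\qquad0\le r\le1 .
\end{equation}

\begin{proposition}\label{p1}
For each $j\in J$, let $f_j:\R\to[0,1]$ be a Borel function, and let
$$0<a_j\le b_j<1,\qquad0<\alpha_j\le\kappa(a_j),\qquad0<\beta_j\le\kappa(b_j).$$
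Then $\E\prod_jf_j(X_j)\le\prod_jM_j$, where
$$M_j=\sup_{y\in\R}\Big[P_{b_j-a_j}\big((P_{a_j}f_j)^{\alpha_j/\beta_j}\big)(y)\Big]^{\beta_j}.$$
\end{proposition}

\begin{proof}
Both sides are continuous under uniform convergence of the $f_j$, so we may assume that $f_j\ge\e>0$. Take the weights of Lemma \ref{l1}, and put
$$r_j(s)=1-\langle A(s)v_j,v_j\rangle,\qquad D_s=-A'(s)=S(S+sI)^{-2}.$$
By the spectral theorem, $r_j$ is concave and increases strictly from $0$ to $1$. Also $r_j'(s)=\langle D_sv_j,v_j\rangle$ and $D_s\le S^{-1}$. Lemma \ref{l1} and concavity give, for all $u\ge1$ and $s>0$,
$$1-h(u)\le r_j(e^{13u}w_j)\le r_j(s)+e^{13u}w_jr_j'(s).$$
Hence
\begin{equation}\label{speed}
w_jr_j'(s)\ge\kappa(r_j(s)).
\end{equation}

Define
$$V_j(r,\cdot)=\begin{cases}\alpha_j\log P_rf_j,&0<r\le a_j,\\
\beta_j\log P_{r-a_j}\big((P_{a_j}f_j)^{\alpha_j/\beta_j}\big),&a_j<r\le b_j,\\
\log M_j,&r>b_j .\end{cases}$$
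Let $\tau_j=\alpha_j$ in the first range and $\tau_j=\beta_j$ in the other two. Inside each range, with primes denoting derivatives in the space variable,
\begin{equation}\label{pde}
\partial_rV_j=\frac12V_j''+\frac1{2\tau_j}(V_j')^2 .
\end{equation}
Let $Y_s=A(s)^{1/2}G$ and
$$H(s,x)=\exp\sum_jV_j\big(r_j(s),\langle v_j,x\rangle\big),\qquad\Phi(s)=\E H(s,Y_s),\qquad s>0 .$$
Exclude for the moment the finitely many $s$ at which some $r_j(s)$ equals $a_j$ or $b_j$. Elsewhere $H$ is smooth, with derivatives bounded in $x$, locally uniformly in $s$. Since the covariance of $Y_s$ has derivative $-D_s$, the heat equation and \eqref{pde} give
\begin{align*}
\Phi'(s)&=\E\Big[\partial_sH-\frac12\tr(D_s\nabla^2H)\Big](s,Y_s)\\
&=\frac12\,\E\Big[H\Big(\sum_j\frac{r_j'}{\tau_j}(V_j')^2-\langle D_s\zeta,\zeta\rangle\Big)\Big](s,Y_s),\qquad\text{where }\zeta=\sum_jV_j'v_j .
\end{align*}
If $r_j(s)<b_j$, then $\tau_j\le\kappa(r_j(s))$, and so $r_j'/\tau_j\ge1/w_j$ by \eqref{speed}. If $r_j(s)>b_j$, then $V_j'=0$. By \eqref{bes}, $\langle D_s\zeta,\zeta\rangle\le\sum_j(V_j')^2/w_j$. Thus $\Phi'(s)\ge0$. As a function of $r$, $V_j$ is continuous except for an upward jump at $b_j$. So $\Phi$ is non-decreasing on all of $(0,\infty)$. For large $s$ it equals $\prod_jM_j$.

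For small $s$, since $\alpha_j\le1$ and $f_j\le1$,
$$\Phi(s)\ge\E\prod_jP_{r_j(s)}f_j(\langle v_j,Y_s\rangle).$$
As $s\downarrow0$, the law of $Y_s$ tends to that of $G$ in total variation, and $P_{r_j(s)}f_j\to f_j$ boundedly and almost everywhere. So the right side tends to $\E\prod_jf_j(X_j)$.
\end{proof}

Two facts are needed to estimate $M_j$. The first is Nelson's inequality \cite{N}: if $(U,U')$ is a Gaussian pair with standard marginals and correlation $\rho$, and if $q\ge1+|\rho|$, then
\begin{equation}\label{nel}
\E\psi(U)\psi(U')\le\|\psi(g)\|_q^2 .
\end{equation}
The second compares the heat semigroup at times $r$ and $1$.

\begin{lemma}\label{l2}
Let $\varphi:\R\to[0,1]$ be a Borel function, and let $0<\theta<r<1$. Then
\begin{equation}\label{hol}
P_r\varphi\le r^{-1/2}P_1\varphi,\qquad P_1\varphi\le r^{1/2}\Big(\frac{1-\theta}{r-\theta}\Big)^{\frac{1-\theta}2}(P_r\varphi)^\theta .
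\end{equation}
In particular, if $P_1\varphi\ge\delta>0$ everywhere and $L=\log(e/\delta)$, then everywhere
\begin{equation}\label{floor}
P_r\varphi\ge\delta\,e^{-2L(1-r)/r}.
\end{equation}
\end{lemma}

\begin{proof}
The density of $\mathcal N(0,1)$ with respect to $\mathcal N(0,r)$ is $R(x)=r^{1/2}\exp(\frac{1-r}{2r}x^2)$. The bound $R\ge r^{1/2}$ gives the first inequality. For $q=1/(1-\theta)$,
$$\E R(\sqrt r\,g)^q=r^{q/2}\big(1-q(1-r)\big)^{-1/2}=r^{q/2}\Big(\frac{1-\theta}{r-\theta}\Big)^{1/2}.$$
H\"older's inequality and $\varphi^{1/\theta}\le\varphi$ give the second. If $\theta=r/(2-r)$, its constant is $r^{1/2}(2/r)^{(1-\theta)/2}\le e^{1-\theta}$. So $P_r\varphi\ge\delta(\delta/e)^{(1-\theta)/\theta}$, and $(1-\theta)/\theta=2(1-r)/r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
We may assume that $0\le f_j\le1$. We may also discard the indices with $\delta_j=0$ or $p_j=\infty$: this does not change the right side of \eqref{main}, and can only increase the left side. It remains to choose the parameters in Proposition \ref{p1} so that $M_j\le Q(f_j)^{1/p_j}$, with $K=4500$.

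Fix $j$ and drop it from the notation. Write $Q=Q(f)$, $\Lambda=\Lambda(\delta)\in[1,\infty)$, $L=\log(e/\delta)$ and $\varphi=1-f$. Then $P_1\varphi\ge\delta$ everywhere, so \eqref{floor} applies.

\smallskip
\emph{Case 1: $L\le224\Lambda$.} The continuous function $u(1-h(u))$ vanishes at $u=1$. It cannot stay below $L$, for otherwise \eqref{Lam} would give $\Lambda=\infty$. So there is $u$ with $u(1-h(u))=L$, and
$$L\le u=L+uh(u)\le225\Lambda .$$
Take $a=b=L/(2u)$. Then $a\ge e^{-u}$ and $\kappa(a)\ge e^{-13u}a$, so we may take $\alpha=\beta=e^{-14u}$. We have $M=(\sup P_af)^\alpha$. By \eqref{hol} and \eqref{floor},
$$\sup P_af\le Qe^{u/2},\qquad\sup P_af\le1-\delta e^{-4u}\le\exp(-e^{-5u}).$$
If $Q\le e^{-u}$, the first bound is at most $Q^{1/2}$. If $Q>e^{-u}$, the second is at most $Q^{e^{-5u}/u}$. In both cases $\sup P_af\le Q^{e^{-6u}}$. Hence $M\le Q^{e^{-20u}}$, and $20u\le4500\Lambda$.

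\smallskip
\emph{Case 2: $L>224\Lambda$.} Now $\delta<\frac12$, so $Q=1-\delta$. By \eqref{Lam}, $h(u)\le\Lambda/u$ for $1\le u\le L$. Therefore
$$\kappa(1-2\Lambda/u)\ge e^{-13u}\Lambda/u\ge e^{-14u},\qquad2\Lambda\le u\le L .$$
Using this with $u=8\Lambda$ and with $u=L/28$, we may take
$$a=\frac34,\qquad\alpha=e^{-112\Lambda},\qquad b=1-\frac{56\Lambda}L>\frac34,\qquad\beta=e^{-L/2}.$$
By \eqref{floor}, $P_b\varphi\ge\eta$ everywhere, where $\eta=\delta e^{-150\Lambda}$.

Fix $y\in\R$. Let $\psi=\eta\varphi/P_b\varphi(y)$ and $z=P_a\psi$. Then $0\le\psi\le\varphi$ and $P_{b-a}z(y)=\eta$. Moreover
$$P_{b-a}(z^2)(y)=\E\psi(y+\sqrt b\,U)\,\psi(y+\sqrt b\,U'),$$
where $(U,U')$ has standard marginals and correlation $(b-a)/b\le\frac14$. By \eqref{nel} with $q=\frac54$, and since $\psi^{5/4}\le\psi$, this is at most $\eta^{8/5}$. Put $N=\alpha/\beta$, and note that
$$N\eta^{3/5}\le e^{L/2}\delta^{3/5}=e^{(6-L)/10}\le1 .$$
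Since $(P_af)^N\le e^{-Nz}\le1-Nz+\frac12N^2z^2$, we get
$$P_{b-a}\big((P_af)^N\big)(y)\le1-N\eta+\tfrac12N^2\eta^{8/5}\le1-\tfrac12N\eta .$$
This holds for every $y$. Using $Q=1-\delta\ge e^{-2\delta}$, we conclude that
$$M\le e^{-\alpha\eta/2}=\exp\big(-\tfrac12\delta e^{-262\Lambda}\big)\le Q^{\frac14e^{-262\Lambda}}\le Q^{e^{-4500\Lambda}}.\qedhere$$
\end{proof}

\section{\bf Proofs of Theorem \ref{t2} and Corollary \ref{c1}.}\label{s3}

Put $\Psi(x)=\P\{|g|>x\}$ and $\ell(x)=-\log(1-\Psi(x))$, so that $\ell\ge\Psi$. The function $-\log(1-z)/z$ increases on $(0,1)$, and $\Psi(x)e^{x^2/2}$ decreases. Hence
\begin{equation}\label{ratio}
\frac{\ell(x/\sigma)}{\ell(x)}\le\frac{\Psi(x/\sigma)}{\Psi(x)}\le\exp\Big(-\frac{x^2(1-\sigma^2)}{2\sigma^2}\Big),\qquad x>0,\ 0<\sigma\le1 .
\end{equation}
We shall also use that
\begin{equation}\label{level}
\Psi(\tfrac12\sqrt L)\ge\delta,\qquad L=\log(e/\delta),\quad0<\delta\le\tfrac12 .
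\end{equation}
For $\delta=\frac12$ this holds because $\frac12\sqrt{\log2e}<0.66$ and $\Psi(0.66)>\frac12$. It extends to smaller $\delta$ because $\Psi(x)e^{4x^2}$ increases for $x\ge\frac12$, by the bound $-\Psi'/\Psi\le x+1/x$ for Mills' ratio.

The lower bounds come from reducing the variance along the leading eigenvectors. The cost of this is a determinant.

\begin{lemma}\label{l3}
Let $u\ge1$ satisfy $uh(u)\ge3$, and put $\sigma^2=1-h(u)+3/u$. If $x>0$ and $\Psi(x)\ge\delta$, then
$$\frac{\ell(x)}{\pc(\delta)}\le u^2e^{-u}+\ell(x/\sigma).$$
\end{lemma}

\begin{proof}
Let $t=e^{1-u}$ and $h=h(u)$. Choose $J$ with $\omega_J(t)\ge h-1/u$, and let $n=|J|$. By \eqref{fan} there is $0\le A\le I$ with $\tr A\le tn$ such that the numbers $\langle Av_j,v_j\rangle\in[0,1]$ have mean at least $h-1/u$. So the set
$$J'=\{j\in J:\langle Av_j,v_j\rangle\ge h-2/u\}$$
has at least $n/u$ elements.

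Let $\Sigma=I-(1-1/u)A$. Then $\langle\Sigma v_j,v_j\rangle\le\sigma^2$ for $j\in J'$. By concavity of the logarithm, $\log\det\Sigma\ge-\tr(A)\log u\ge-tn\log u$. Since $\Sigma\le I$, the density of $\mathcal N(0,I)$ is at least $(\det\Sigma)^{1/2}$ times that of $\mathcal N(0,\Sigma)$. Applying the Khatri--\v Sid\'ak inequality under the latter law, we obtain
$$\P\Big\{\max_{j\in J'}|X_j|\le x\Big\}\ge u^{-tn/2}\,e^{-|J'|\ell(x/\sigma)}.$$
The left side is at most $\exp(-|J'|\ell(x)/\pc(\delta))$. Take logarithms, divide by $|J'|$, and note that $\frac12tu\log u\le u^2e^{-u}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Clearly $\pc\le\pB$. The upper bound in \eqref{opt} follows from Theorem \ref{t1}, since $\Lambda$ is non-increasing.

For the lower bound, let $u\ge1$ satisfy $u(1-h(u))\le L$, where $L=\infty$ if $\delta=0$, and put $\lambda=uh(u)\le u$. We must show that $\pc(\delta)\ge ce^{\lambda/32}$. As $\pc(\delta)\ge1$, we may assume that $\lambda\ge3$. Take $x^2=\frac14\min(L,u)$. Then $\Psi(x)\ge\delta$ by \eqref{level}. With $\sigma$ as in Lemma \ref{l3},
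$$u\sigma^2=u(1-h(u))+3\le4\min(L,u)=16x^2,\qquad u(1-\sigma^2)=\lambda-3 .$$
So \eqref{ratio} gives $\ell(x/\sigma)/\ell(x)\le e^{-(\lambda-3)/32}$. Also $\ell(x)\ge c_1e^{-x^2}\ge c_1e^{-u/4}$ for an absolute constant $c_1>0$. By Lemma \ref{l3},
$$\frac1{\pc(\delta)}\le c_1^{-1}u^2e^{-3u/4}+e^{-(\lambda-3)/32}\le c^{-1}e^{-\lambda/32}.$$
This proves \eqref{opt}.

If $\omega_0=1$, then $h\equiv1$ and $\Lambda\equiv\infty$. If $\omega_0<1$, then $u(1-h(u))\to\infty$, so $\Lambda(\delta)<\infty$ for $\delta>0$. It remains to prove \eqref{lim}.

The lower estimate is trivial when $\omega_0=0$. When $0<\omega_0<1$, apply Lemma \ref{l3} with $\Psi(x)=\delta$ and $u=L/(1-\omega_0)$. As $\delta\downarrow0$ we have $uh(u)\to\infty$, $\sigma^2\to1-\omega_0$ and $x^2\sim2L$. Hence $\delta/\pc(\delta)\le\delta^{1/(1-\omega_0)+o(1)}$, as required.

For the upper estimate, fix $0<\theta<r<1-\omega_0$. Then $\kappa(r)>0$, and we use Proposition \ref{p1} with $a_j=b_j=r$ and $\alpha_j=\beta_j=\kappa(r)$. Let $0\le f\le1$ and $Q=Q(f)\le1-\delta$. If $Q\le r$, the first inequality in \eqref{hol} gives $\sup P_rf\le Q^{1/2}$. If $Q>r$, then $1-Q\ge r\log(1/Q)$. The second inequality in \eqref{hol}, applied to $1-f$, then gives
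$$-\log\sup P_rf\ \ge\ c_{r,\theta}(1-Q)^{1/\theta}\ \ge\ c_{r,\theta}\,r\,\delta^{1/\theta-1}\log(1/Q)$$
with $c_{r,\theta}>0$. Therefore $\pB(\delta)=\mathcal O(\delta^{1-1/\theta})$. Let $\theta\uparrow1-\omega_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Condition (c) says that $\Lambda(0)<\infty$. So (c) implies (b) by Theorem \ref{t1}, (b) implies (a), and (a) implies (c) by Theorem \ref{t2}.

To treat (d), put $k(z)=1-\log(1+z)/z$ for $z>0$, $k(0)=0$, and
$$d_J(s)=1-\frac{\log\det(I+sC_J)}{s|J|}=\frac1{|J|}\sum_i\lambda_i(J)\,k(s\lambda_i(J)).$$
We have $0\le k(z)\le\min(1,z)$, and $k(z)\ge\frac14$ for $z\ge1$. At most $\sqrt s\,|J|$ eigenvalues exceed $s^{-1/2}$, whence $d_J(s)\le\sqrt s+\omega_J(\sqrt s)$. Splitting the eigenvalues at $t^{-1/2}$, we also get $\omega_J(t)\le\sqrt t+4d_J(\sqrt t)$. Thus (c) is equivalent to $\sup_Jd_J(s)=\mathcal O(1/\log(e/s))$, which is (d).
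\end{proof}

\section{\bf Proof of Theorem \ref{t3}.}\label{s4}

We begin with a general bound. The number $|J|\omega_J(t)$ is the maximum of $\tr(AC_J)$ over the matrices $0\le A\le I$ with $\tr A\le t|J|$. Suppose that every $C_J$ is the sum of a symmetric matrix of norm at most $\lambda$ and of a positive semi-definite matrix with diagonal entries at most $\eta$. Then
\begin{equation}\label{split}
\omega(t)\le\lambda t+\eta .
\end{equation}
Splitting $\mu$ into $\min(f,\lambda)\,\dd m$ and the remainder, we get
\begin{equation}\label{up}
\omega(t)\le\lambda t+\mu_s(\T)+\int(f-\lambda)_+\dd m,\qquad\lambda\ge0 .
\end{equation}
The choice $\lambda=f^*(t)$ shows that $\omega(t)$ is at most the right side of \eqref{prof}.

For a finite positive measure $\nu$ on $\T$, let $T_n(\nu)$ be its $n\times n$ Toeplitz matrix, and let $\nu'$ be the density of its absolutely continuous part. Szeg\H o's theorem, in the form valid with an arbitrary singular part (see \cite{GS} and \cite[Ch.~2]{Sim}), states that
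\begin{equation}\label{sz}
\lim_{n\to\infty}\frac1n\log\det T_n(\nu)=\int\log\nu'\,\dd m .
\end{equation}
We only use it when $\nu'$ is bounded below by a positive constant.

Let $J=\{1,\dots,n\}$, so that $C_J=T_n(\mu)$, and let $\pi_n$ be the empirical distribution of the eigenvalues of $C_J$. By \eqref{sz} for $\mu+\e m$,
$$\int\log(\lambda+\e)\,\dd\pi_n(\lambda)\to\int\log(f+\e)\,\dd m,\qquad\e>0 .$$
Each $\pi_n$ has mean $1$. So the sequence is tight, and $\log(\lambda+\e)$ is uniformly integrable. Differentiating in $\e$, we see that every limit point has the same Stieltjes transform as the law of $f$. Hence $\pi_n$ converges to this law, and $\lambda_{\lceil sn\rceil}(J)\to f^*(s)$ for almost every $s\in(0,1)$. As $\lambda_{\lceil sn\rceil}(J)\le1/s$,
$$\omega_J(t)=1-\int_t^1\lambda_{\lceil sn\rceil}(J)\,\dd s\ \longrightarrow\ 1-\int_t^1f^*=\mu_s(\T)+\int_0^tf^* .$$
This proves \eqref{prof}.

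If (c) holds, then \eqref{up} with $\lambda=t^{-1/2}$ gives $\Lambda(0)<\infty$, and (b) follows from Theorem \ref{t1}. Clearly (b) implies (a).

Assume (a). For $\lambda>1$, let $f_\lambda=\min(f,\lambda)$ and $\sigma^2=\int f_\lambda\,\dd m$. By Anderson's inequality \cite{A}, the probability of a centered cube does not increase when $\e I$ is added to the covariance. Further $T_n(\mu+\e m)\ge T_n((f_\lambda+\e)m)$. Comparing densities and applying the Khatri--\v Sid\'ak inequality as in Lemma \ref{l3}, we get
$$\P\Big\{\max_{1\le j\le n}|X_j|\le x\Big\}\ge\Big(\frac{\det T_n((f_\lambda+\e)m)}{\det T_n(\mu+\e m)}\Big)^{1/2}\exp\Big(-n\,\ell\big(x/\sqrt{\sigma^2+\e}\big)\Big).$$
Note that $\int\log\frac{f+\e}{f_\lambda+\e}\,\dd m\le\int\log^+(f/\lambda)\,\dd m\le1/\lambda$. Let $n\to\infty$, using (a) and \eqref{sz}, and then let $\e\downarrow0$. We obtain
$$\frac{\ell(x)}p\le\frac1{2\lambda}+\ell(x/\sigma),$$
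where the last term is $0$ if $\sigma=0$. Take $x^2=\log\lambda$. Then $\ell(x)=\lambda^{-1/2+o(1)}$, and \eqref{ratio} yields
$$\frac1p\le o(1)+\lambda^{-(1-\sigma^2)/2},\qquad\lambda\to\infty .$$
Hence $\mu_s(\T)+\int(f-\lambda)_+\dd m=1-\sigma^2=\mathcal O(1/\log\lambda)$. Since $f\le2(f-\lambda)$ on $\{f>2\lambda\}$, this gives (c).\qed

\section{\bf Examples.}\label{s5}

\subsection{Long memory}
Fractional Gaussian noise has a spectral density in $L^q$ for some $q>1$, whatever its Hurst index in $(0,1)$. So it satisfies \eqref{two} and \eqref{events} with a fixed $p$. The same is true of the normalized moving average with coefficients $c_k=1/|k|$, $k\neq0$, studied in \cite{W2}. Its spectral density is a multiple of $\log^2|2\sin(\xi/2)|$. For $n$ consecutive terms, the exponent used in \cite{W2} has order $(\log n)^2$; ours does not depend on $n$.

\subsection{Convex covariances}
Suppose that $\gamma(n)$, $n\ge0$, is convex and decreases to $0$. Then $\gamma(n)=\sum_{N\ge1}q_N(1-|n|/N)_+$, with $q_N\ge0$ and $\sum q_N=1$. The kernel $(1-|i-j|/N)_+$ is positive semi-definite with norm at most $N$, and $\sum_{N>2n}q_N\le2\gamma(n)$. Using \eqref{split}, and testing $T_n(\mu)$ on a constant vector, we find that
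$$\omega(t)\le2nt+2\gamma(n),\qquad\omega(1/n)\ge\gamma(n),\qquad n\ge1 .$$
So \eqref{two} holds with a fixed $p$ if and only if $\gamma(n)\log n$ is bounded. This is the bounded version of Berman's condition \cite{Be}. If $\gamma(n)\asymp(\log n)^{-a}$ with $0<a<1$, then $h(u)\asymp u^{-a}$, and Theorem \ref{t2} gives
$$\log\pc(\delta)\asymp\log\pB(\delta)\asymp\big(\log(1/\delta)\big)^{1-a},\qquad\delta\downarrow0 .$$

\begin{remark}
Without convexity, Berman's condition is far from sufficient. For every $\e>0$ there is a singular spectral measure with $\gamma(n)=\mathcal O(n^{-1/2+\e})$, see \cite{WW}. For such a sequence $\omega_0=1$, and $\pc(\delta)=\infty$ for every $\delta$.
\end{remark}

\subsection{Equal correlations}
Let $n$ variables have common correlation $\rho\in[0,1]$. Then $\omega(t)=(1-\rho)t+\rho\min(1,nt)$, and $\Lambda(0)\asymp1+\rho\log n$. The best exponent in \eqref{events} stays bounded exactly when $\rho=\mathcal O(1/\log n)$. For \eqref{kls} one needs $\rho=\mathcal O(1/n)$.

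\subsection{Free fields on graphs}
We end with a class that need not be stationary. Let $\Pi$ be the transition matrix of the simple random walk on a connected, locally finite, transient graph. The matrix $R(x,y)=(\deg x/\deg y)^{1/2}\,\Pi(x,y)$ is a symmetric contraction. The Gaussian free field has the same correlations as the field with covariance $\sum_{k\ge0}R^k$, whose variances are at least $1$. The sum over $k<2n$ has norm at most $2n$. The remainder $\sum_{i\ge n}R^{2i}(I+R)$ is positive semi-definite. By \eqref{split},
$$\omega(t)\le2nt+\sup_x\sum_{k\ge2n}\Pi^k(x,x).$$
Taking $n=\lceil t^{-1/2}\rceil$, we see that the normalized free field satisfies \eqref{two} and \eqref{events} with a fixed $p$ whenever $\sup_x\sum_{k\ge n}\Pi^k(x,x)=\mathcal O(1/\log n)$. This includes $\Z^d$ for all $d\ge3$, where \eqref{kls} fails for every finite $p$.

\begin{thebibliography}{99}

\bibitem{A} T. W. Anderson, (1955) The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, \emph{Proc. Amer. Math. Soc.} {\bf 6}, 170--176.

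\bibitem{BBD} R. Bauerschmidt, T. Bodineau and B. Dagallier, (2024) Stochastic dynamics and the Polchinski equation: an introduction, \emph{Probab. Surv.} {\bf 21}, 200--290.

\bibitem{BCCT} J. Bennett, A. Carbery, M. Christ and T. Tao, (2008) The Brascamp--Lieb inequalities: finiteness, structure and extremals, \emph{Geom. Funct. Anal.} {\bf 17}, 1343--1415.

\bibitem{Be} S. M. Berman, (1964) Limit theorems for the maximum term in stationary sequences, \emph{Ann. Math. Statist.} {\bf 35}, 502--516.

\bibitem{CLL} E. A. Carlen, E. H. Lieb and M. Loss, (2004) A sharp analog of Young's inequality on $S^N$ and related entropy inequalities, \emph{J. Geom. Anal.} {\bf 14}, 487--520.

\bibitem{CDP} W.-K. Chen, N. Dafnis and G. Paouris, (2015) Improved H\"older and reverse H\"older inequalities for Gaussian random vectors, \emph{Adv. Math.} {\bf 280}, 643--689.

\bibitem{Cl} K. L. Clarkson, (1995) Las Vegas algorithms for linear and integer programming when the dimension is small, \emph{J. ACM} {\bf 42}, 488--499.

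\bibitem{FFMu} N. Feldheim, O. Feldheim and S. Muirhead, (2026) Persistence and entropic repulsion of stationary Gaussian fields with spectral singularity at the origin, arXiv:2605.20587.

\bibitem{FFM} N. Feldheim, O. Feldheim and S. Mukherjee, (2021) Persistence and ball exponents for Gaussian stationary processes, arXiv:2112.04820.

\bibitem{GS} U. Grenander and G. Szeg\H o, (1958) \emph{Toeplitz Forms and Their Applications}, Univ. of California Press.

\bibitem{Gu} F. Guerra, (2003) Broken replica symmetry bounds in the mean field spin glass model, \emph{Comm. Math. Phys.} {\bf 233}, 1--12.

\bibitem{KLS} A. Klein, L. J. Landau and D. S. Shucker, (1982) Decoupling inequalities for stationary Gaussian processes, \emph{Ann. Probab.} {\bf 10}, 702--708.

\bibitem{Le} D. R. Lewis, (1978) Finite dimensional subspaces of $L_p$, \emph{Studia Math.} {\bf 63}, 207--212.

\bibitem{Mu} S. Muirhead, (2023) A sprinkled decoupling inequality for Gaussian processes and applications, arXiv:2302.06309.

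\bibitem{N} E. Nelson, (1973) The free Markoff field, \emph{J. Funct. Anal.} {\bf 12}, 211--227.

\bibitem{Si} Z. \v Sid\'ak, (1967) Rectangular confidence regions for the means of multivariate normal distributions, \emph{J. Amer. Statist. Assoc.} {\bf 62}, 626--633.

\bibitem{Sim} B. Simon, (2005) \emph{Orthogonal Polynomials on the Unit Circle, Part 1}, Amer. Math. Soc. Colloq. Publ. {\bf 54}.

\bibitem{W1} M. Weber, (2013) On small deviations of stationary Gaussian processes and related analytic inequalities, \emph{Sankhya A} {\bf 75}, 139--170.

\bibitem{W2} M. Weber, (2018) An application of Brascamp-Lieb's inequality, arXiv:1810.04402.

\bibitem{W3} M. Weber, (2024) Decoupling inequalities and decoupling coefficients of Gaussian processes, \emph{Sankhya A} {\bf 86}, 661--698.

\bibitem{W4} M. Weber, (2025) A general decoupling inequality for finite Gaussian vectors, arXiv:2504.17940.

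\bibitem{WW} N. Wiener and A. Wintner, (1938) Fourier--Stieltjes transforms and singular infinite convolutions, \emph{Amer. J. Math.} {\bf 60}, 513--522.

\end{thebibliography}
\end{document}
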